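\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}[1]{\par\vspace{0.2cm}{\it #1:}\ }
\newcommand{\epf}{\hfill$\blacksquare$\par\vspace{0.2cm}}

\begin{document}
\title{Approximate Decentralized Control of Fuzzy Discrete Event Systems: A Classification of Continuous Strict and t-Norm Fusion Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the decentralized control of a fuzzy discrete event system, local supervisors propose enabling degrees and a fusion rule combines them. We ask for which continuous monotone rules synthesis is possible to any prescribed accuracy: given a finite-state plant and specification, an algorithm must either correctly report that the specification cannot be achieved exactly, or return finite-state supervisors that achieve it within the tolerance. For two supervisors we prove a dichotomy that covers every such rule. For any number of supervisors we classify two families explicitly. A strictly increasing rule admits such algorithms if and only if there are two supervisors and its level curves become straight after the two axes are rescaled. A continuous t-norm admits them if and only if there are two supervisors or it is the minimum. In the positive cases the test takes polynomial time for a fixed rule and tolerance and a deterministic input. In the negative cases the problem is undecidable at some fixed tolerance, and some achievable specification cannot be approached with finite memory. The proofs use an affine rigidity theorem for local homeomorphisms of an interval and a constant-gap form of the halting problem built from expanders.
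\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{upervisory} control theory \cite{RW87} studies which behaviors of a discrete event system (DES) can be enforced by disabling events. When sensing is distributed, several supervisors decide separately, each from its own observations, and a fusion rule turns their decisions into one. For conjunctive fusion, the achievable languages are the controllable and co-observable ones \cite{RW92}. Disjunctive, mixed, and inference-based architectures were developed in \cite{PKK97,YL02,KT07}.

Fuzzy DES, introduced by Lin and Ying \cite{LY02}, attach membership grades to behaviors. Cao and Ying \cite{CY06} gave a decentralized theory in which each supervisor enables an event to some degree and the degrees are fused by their minimum; see \cite{LQ08,WFJ10} for later developments. They proposed non-conjunctive fusion as a direction for further work. In the fuzzy setting this is a much wider question than in the crisp one, because degrees can be multiplied, averaged, or combined by any aggregation function.

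The closest general results concern exact solutions with crisp outputs. Tripakis \cite{T04} proved undecidability when fusion is unrestricted, and Yin \cite{Y26} proved it for the exclusive-or of two binary decisions. Ritsuka and Rudie \cite{RR22} expressed solvability under a given rule as the existence of a graph morphism. Morvan \cite{M25} and Cuvelier and Morvan \cite{CM26} showed that the homomorphism problem from automatic structures to a fixed finite target is decidable exactly when the target has finite duality.

These results leave the fuzzy question open. Membership grades are estimates, so a designer loses little if a specification is met only within a small error. An undecidability proof that passes an exact value along a long chain of observations may fail as soon as each link is allowed an error. Indeed, we shall see that for the arithmetic mean of two supervisors exact achievability is undecidable, while synthesis to every positive tolerance is possible.

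This paper determines when such approximate synthesis is possible. All fusion rules are continuous and nondecreasing. The results are the following.

1) For two supervisors, Section III gives a dichotomy for all rules. If the rule has no finite configuration of a kind that we call a bistable cycle, then a bounded number of rounds of inference produces finite-state supervisors for any fixed tolerance. If it has one, the problem is undecidable at some fixed tolerance.

2) Still for two supervisors, no continuous t-norm has a bistable cycle. A strictly increasing rule has none exactly when its level curves can be straightened by rescaling the axes. No smoothness is assumed.

3) For three or more supervisors, Section IV shows that every strictly increasing rule, and every continuous t-norm other than the minimum, is undecidable at some fixed tolerance. This includes the arithmetic mean, although its constraints are linear. Hence the rule chosen in \cite{CY06} is the only continuous t-norm that permits approximate synthesis for every number of supervisors.

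Section II formulates the problem, Section V works through an example, and Section VI concludes. Appendix I presents the rigidity theorem behind 2), and Appendix II contains the proofs.

\section{Preliminaries}
\subsection{Fuzzy DES and Fusion Rules}
Let $E$ be a finite set of events and $\epsilon$ the empty string. A (nonempty) {\it fuzzy language} is a map $\LL:E^*\to[0,1]$ with $\LL(\epsilon)=1$ and $\LL(sa)\le\LL(s)$ for all $s\in E^*$ and $a\in E$. The plant $\LL$ and the specification $\K\le\LL$ are fuzzy languages. We write $\wedge$ for the minimum.

The events are divided into a controllable set $E_c$ and an uncontrollable set $E_{uc}$. The specification is {\it controllable} if $\K(sa)=\K(s)\wedge\LL(sa)$ for all $s\in E^*$ and $a\in E_{uc}$. There are $n\ge2$ supervisors, which share the controllable events. Supervisor $i$ observes the events of $E_{io}\subseteq E$ through the natural projection $P_i$, and is an arbitrary map $S_i:E_{io}^*\times E_c\to[0,1]$. It is {\it finite-state} if a finite Moore machine reading the observed string computes it.

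\begin{Def}
A {\it fusion rule} is a continuous map $f:[0,1]^n\to[0,1]$, nondecreasing in each argument, with $f(0,\ldots,0)=0$ and $f(1,\ldots,1)=1$. It is {\it strict} if it is strictly increasing in each argument on $(0,1]^n$. It is a {\it t-norm rule} if it is the $n$-ary iterate of a continuous t-norm $T$, that is, of a continuous, nondecreasing, commutative, and associative operation on $[0,1]$ with unit $1$.
\end{Def}

Weighted arithmetic, geometric, and harmonic means and ordered weighted averages are strict when their weights are positive.

The closed-loop language of $S=(S_1,\ldots,S_n)$ is given by $\LL^S(\epsilon)=1$ and
\begin{equation}\label{loop}
\LL^S(sa)=\LL(sa)\wedge\LL^S(s)\wedge z(s,a),
\end{equation}
where $z(s,a)=1$ for $a\in E_{uc}$, and
$$z(s,a)=f\bigl(S_1(P_1(s),a),\ldots,S_n(P_n(s),a)\bigr)$$
for $a\in E_c$. With $f=\min$ this is the closed loop of \cite{CY06}.

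\subsection{Approximate Synthesis}
For $\eta\ge0$, we say that $S$ {\it achieves $\K$ within $\eta$} if $|\LL^S(s)-\K(s)|\le\eta$ for all $s\in E^*$. If such an $S$ exists, $\K$ is {\it $\eta$-achievable}. {\it Achievable} means $0$-achievable.

An {\it instance} consists of the event sets and a finite deterministic Moore machine that outputs the rational numbers $\LL(s)$ and $\K(s)$ after reading $s$. Finite max-min automata with rational grades have finitely many reachable fuzzy states, so they can be put in this form, possibly at exponential cost.

\begin{Def}\label{Dapp}
A fusion rule is {\it approximable} if for every $\eta>0$ there are
\begin{enumerate}
\item a polynomial-time test that accepts every instance whose specification is achievable, and
\item an algorithm that constructs, for every accepted instance, finite-state supervisors achieving the specification within $\eta$.
\end{enumerate}
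It is {\it inapproximable} if there are $\eta>0$ and a computable map from Turing machines $M$ to instances, with all grades in a fixed finite set, such that $\K$ is achievable if $M$ does not halt, and $\K$ is not $\eta$-achievable if $M$ halts.
\end{Def}

Machines are deterministic and start on a blank tape. The one-sided tolerance is analogous to that of $\delta$-complete decision procedures \cite{GAC12}. The two properties in Definition \ref{Dapp} exclude each other, and the second has a consequence that does not mention algorithms.

\begin{Prop}\label{Pmem}
Let $f$ be inapproximable with constant $\eta$. Then no algorithm separates the achievable specifications from those that are not $\eta$-achievable. Moreover, some instance has an achievable specification that no finite-state supervisors achieve within $\eta/4$.
\end{Prop}
\pf{Proof}See Appendix II.\epf

\section{Two Supervisors}
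We define the obstruction for general $n$, since Section IV also needs it. A {\it section} of $f$ in position $j\ge2$ is a function $F(x,y)$ obtained by placing $x$ in the first argument of $f$, $y$ in the $j$th, and constants from $(0,1)$ in the others. For $n=2$ the only section is $f$.

\begin{Def}\label{Dbi}
A {\it bistable cycle} of length $m\ge1$ consists, for each $r\in\mathbb{Z}_m$, of two sections $F_r,G_r$ in a common position and numbers $x_r^-\le x_r\le x_r^+$ and $y_r^-\le y_r\le y_r^+$ in $[0,1]$, such that
\begin{align}
F_r(x_r,y_r)&>\max\{F_r(x_r^+,y_r^-),F_r(x_r^-,y_r^+)\},\label{up}\\
G_r(x_{r+1},y_r)&<\min\{G_r(x_{r+1}^+,y_r^-),G_r(x_{r+1}^-,y_r^+)\}.\label{down}
\end{align}
\end{Def}

By monotonicity, (\ref{up}) and (\ref{down}) force $x_r^-<x_r<x_r^+$ and $y_r^-<y_r<y_r^+$. The pairs $(x^+,y^-)$ and $(x^-,y^+)$ are two ways of sharing the same control task, and $(x,y)$ is a barrier between them that small errors cannot cross. The definition is related to the closed paths of \cite{DS51} and to the closure conditions of web geometry \cite{BB38}.

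\begin{Thm}\label{Ttwo}
Let $n=2$. A fusion rule is approximable if it has no bistable cycle, and inapproximable if it has one.
\end{Thm}
\pf{Proof}See Appendix II.\epf

For a given tolerance, the algorithm uses only a finite table of approximate values of $f$. The degree of the polynomial bounding the test depends on $f$ and $\eta$. The supervisors are obtained by determinizing automata of polynomial size.

We next make the criterion explicit.

\begin{Def}
A strict rule with $n=2$ is {\it flat} if there are increasing homeomorphisms $\varphi_1,\varphi_2$ of $(0,1)$ onto open intervals such that, for every $c$, the curve
$$\{(\varphi_1(x),\varphi_2(y)):x,y\in(0,1),\ f(x,y)=c\}$$
is a convex set, that is, a connected part of a straight line or empty.
\end{Def}

Weighted quasi-arithmetic means that are strict are flat. The definition does not require the lines to be parallel.

\begin{Prop}\label{Pflat}
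Let $n=2$.

1) A t-norm rule has no bistable cycle.

2) A strict rule has no bistable cycle if and only if it is flat.
\end{Prop}
\pf{Proof}See Appendix II.\epf

\begin{Rem}\label{Rexact}
The tolerance cannot be removed from Theorem \ref{Ttwo}. For the flat rule $(x+y)/2$, exact achievability is undecidable. The short argument is given in Appendix II.
\end{Rem}

\section{Three or More Supervisors}
The arithmetic mean has no bistable cycle for any $n$. If a computation is checked along a chain of linear constraints, a contradiction can be spread over the chain and becomes negligible at each link. We therefore need an encoding in which an incorrect computation is exposed at a fixed fraction of all constraints.

Call a length-preserving map on strings {\it automatic} if a finite automaton reading argument and value in parallel recognizes its graph.

\begin{Thm}\label{Tgap}
Let $\gamma=2^{-14}$. From a Turing machine $M$ one can compute regular languages $\Omega_0\subseteq\Omega$ and automatic permutations $\alpha,\beta$ of $\Omega$ with the following properties.

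1) If $M$ halts, some nonempty finite subset of $\Omega_0$ is invariant under $\alpha$ and $\beta$.

2) If $M$ does not halt, every finite $U\subseteq\Omega_0$ satisfies
$$|\alpha U\setminus U|+|\beta U\setminus U|\ge\gamma|U|.$$
\end{Thm}
\pf{Proof}See Appendix II.\epf

The proof expresses the correctness of a computation by linear conditions and tests them on all linear combinations of its cyclic shifts. These combinations are explored by an expander of Margulis type \cite{M73}, which we analyze by the Fourier argument of Burger \cite{B91} and Shalom \cite{S99}.

Call $f$ {\it sensitive} if $t\mapsto f(1,\ldots,1,t,1,\ldots,1)$ is strictly increasing for each position of $t$. Strict rules and t-norm rules are sensitive.

\begin{Def}\label{Dadd}
Let $n\ge3$. A rule $f$ is {\it additive at} $p\in(0,1)^n$ if $c=f(p)$ is rational, $f$ is strictly increasing in each argument near $p$, and there are continuous strictly increasing functions $\psi_i$ near $p_i$, with $\psi_i(p_i)=0$, such that
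$$f(x_1,x_2,x_3,p_4,\ldots,p_n)-c\quad\mbox{and}\quad\textstyle\sum_{i=1}^3\psi_i(x_i)$$
have the same sign near $(p_1,p_2,p_3)$.
\end{Def}

\begin{Prop}\label{Padd}
Let $n\ge3$. A sensitive rule that is additive at some point is inapproximable.
\end{Prop}
\pf{Proof}See Appendix II.\epf

The rigidity theorem of Appendix I implies that a strict rule with $n\ge3$ either has a bistable cycle or is additive at some point. This leads to the main result.

\begin{Thm}\label{Tmain}
Let $n\ge2$.

1) A strict fusion rule is approximable if $n=2$ and the rule is flat. In all other cases it is inapproximable.

2) A t-norm rule is approximable if $n=2$ or the t-norm is the minimum. In all other cases it is inapproximable.
\end{Thm}
\pf{Proof}See Appendix II.\epf

By Proposition \ref{Pmem}, within these two families the approximable rules are also exactly those for which every achievable specification can be approached by finite-state supervisors.

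\section{An Illustrative Example}
Consider two physicians who jointly set the degree of a treatment $a$, the only controllable event. Physician $i$ observes only the symptom $b_i$. The plant gives grade $1$ to the prefixes of $a$, $b_1a$, $b_2a$, and $b_1b_2a$, and grade $0$ to all other strings. The specification agrees with the plant except that
$$\K(a)=0.2,\quad\K(b_1a)=\K(b_2a)=0.5,\quad\K(b_1b_2a)=0.8.$$

Under the minimum, the two middle requirements force each physician to propose at least $0.5$ after seeing nothing. So $\K$ is not achievable. Under the arithmetic mean it is achieved when each proposes $0.2$ after seeing nothing and $0.8$ after seeing a symptom. Thus averaging achieves behaviors that conjunction does not, and Theorem \ref{Tmain} supplies an approximate synthesis procedure for it on all finite-state plants.

Suppose now that the more cautious opinion is given a little more weight:
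$$f(x,y)=w\min(x,y)+(1-w)\max(x,y),\quad\tfrac12<w<1.$$
The level curves have slope $-\kappa$ above the diagonal and $-1/\kappa$ below it, where $\kappa=w/(1-w)$. Let $y=\lambda_c(x)$ be the curve of level $c$. For $c$ slightly above $1/2$, the map $g=\lambda_c^{-1}\lambda_{1/2}$ has slope $1$ just to the right of $1/2$ and slope $\kappa^2$ just to the left. In the same way, the level curves through $(g(1/2),0.9)$ and $(1/2,0.9)$ give a local translation taking $g(1/2)$ back to $1/2$. The composite is the identity on one side of $1/2$ only. If $f$ were flat, this composite would be affine in the coordinate $\varphi_1$, which is impossible. Hence $f$ is inapproximable, however close $w$ is to $1/2$.

Finally, keep the arithmetic mean and add a third physician. This rule is inapproximable too, and one may take $\eta=2\cdot10^{-6}$; see the end of the proof of Proposition \ref{Padd}. These negative statements concern synthesis for general plants, not the finite instance above.

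\section{Conclusion}
We have determined when approximate decentralized synthesis is possible for all continuous monotone rules with two supervisors, and for strict rules and t-norm rules with any number of supervisors. With two supervisors, weighted arithmetic means and all continuous t-norms can replace the minimum. With three or more, the minimum is the only approximable rule in the two families.

Two problems remain open. For $n\ge3$ we have not classified all the rules outside these families. For the approximable rules, we have not determined the best dependence of running time and memory on the tolerance.

\appendices
\section{Affine Rigidity}
Let $\GG$ be a set of increasing homeomorphisms between open subintervals of $(0,1)$. Assume that their domains cover $(0,1)$ and that $\GG$ is closed under inversion, composition, and restriction to open intervals. Consider two conditions.

G1) For every $g\in\GG$ and compact interval $J$ in its domain, there are $g_\tau\in\GG$, for $\tau$ near $0$, defined on a common neighborhood of $J$, such that $g_0=g$ there and $g_\tau(x)$ is continuous in $(\tau,x)$ and strictly increasing in $\tau$.

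G2) An element of $\GG$ that fixes two points fixes every point between them.

\begin{Thm}\label{Trig}
Under G1) and G2), there is an increasing homeomorphism $\varphi$ of $(0,1)$ onto an open interval such that $\varphi g\varphi^{-1}$ is affine for every $g\in\GG$.
\end{Thm}
\pf{Proof}See Appendix II.\epf

This is a local counterpart of a theorem of Solodov. The proof uses three classical results.

{\it H\"older's theorem} \cite[Sec.~2.2]{N11}. A group with an Archimedean bi-invariant total order is abelian.

{\it Solodov's theorem} \cite[Sec.~2.2]{N11}. Let $G$ be a nonabelian group of increasing homeomorphisms of $\R$ in which every element other than the identity has at most one fixed point. Then there is a continuous nondecreasing surjection $\varphi:\R\to\R$ such that each $\Gamma\in G$ satisfies $\varphi\Gamma=A_\Gamma\varphi$ for an increasing affine bijection $A_\Gamma$.

{\it Ling's theorem} \cite{L65}. Let $\oplus$ be a continuous, nondecreasing, associative operation on $[o,b]$ with unit $o$, such that $p\oplus p>p$ for $o<p<b$. Then there is a continuous strictly increasing $\varphi:[o,b]\to[0,\infty]$ with $\varphi(p\oplus q)=\min\{\varphi(b),\varphi(p)+\varphi(q)\}$.

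To apply Theorem \ref{Trig}, let $f$ be strict and let $F$ be a section in position $j$. A nonempty level set $\{F=c\}$ in $(0,1)^2$ is the graph of a decreasing homeomorphism $\lambda$ between open intervals. Its domain is $\{x\in(0,1):F(x,0)<c<F(x,1)\}$. We call $\lambda$ a {\it link} to position $j$. The value $\lambda(x)$ is continuous in $(x,c)$ and strictly increasing in $c$.

\begin{Prop}\label{Plink}
Let $f$ be a strict rule without a bistable cycle. Then there are increasing homeomorphisms $\varphi_1,\ldots,\varphi_n$ of $(0,1)$ onto open intervals such that $\varphi_j\lambda\varphi_1^{-1}$ is affine for every link $\lambda$ to position $j$.
\end{Prop}
\pf{Proof}See Appendix II.\epf

\section{Proofs}
We first translate control problems into systems of constraints.

A {\it network} has a set of variables, each of a sort $i\in\{1,\ldots,n\}$, and constraints $f(X_1,\ldots,X_n)\in I$. Here $X_i$ has sort $i$, and $I\subseteq[0,1]$ is a closed interval with rational endpoints. An {\it $\eta$-solution} assigns values in $[0,1]$ so that in every constraint the value of $f$ is within $\eta$ of $I$. A {\it solution} is a $0$-solution.

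The network of an instance has a variable $S_i(w,a)$ of sort $i$ for each $w\in E_{io}^*$ and $a\in E_c$. For each $s\in E^*$ and $a\in E_c$ it has the constraint $z(s,a)\in I(s,a)$, where
$$I(s,a)=\{t\in[0,1]:\K(sa)=\K(s)\wedge\LL(sa)\wedge t\}.$$
This is the set used in \cite{CY06} to define observability. It equals $\{\K(sa)\}$ or $[\K(sa),1]$.

\begin{Lem}\label{Lnet}
If $\K$ is achievable, then it is controllable and its network has a solution. If $\K$ is controllable, every $\eta$-solution of its network achieves $\K$ within $\eta$.
\end{Lem}
\pf{Proof}The first statement follows from (\ref{loop}). The second follows from (\ref{loop}) by induction on the length of the string, because a minimum changes by at most $\eta$ when each of its arguments does.\epf

A constraint $f\le c$ is a {\it cap}, and a constraint $f\ge c$ is a {\it floor}. A network is {\it admissible} if it consists of caps and floors and each variable occurs in at most one cap. It is {\it regular} if its variables are strings, it uses finitely many intervals, and the tuples constrained by each interval are accepted by a finite $n$-tape automaton.

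\begin{Lem}\label{Lreal}
From an admissible regular network $N$ one can compute an instance with the following properties. If $N$ has a solution, then $\K$ is achievable. If $\K$ is $\eta$-achievable, where $\eta\ge0$, then $N$ has an $\eta$-solution. The only grades used are $0$, $1$, and the constants of $N$.
\end{Lem}
\pf{Proof}Replace each cap $f\le c$ by $f=c$. A solution of $N$ yields a solution of the new network: for each cap, move its variables continuously toward $1$ until $f=c$. Different caps share no variable, and floors remain satisfied. Conversely, an $\eta$-solution of the new network is an $\eta$-solution of $N$.

Write the variables of different sorts over disjoint alphabets $E_{io}$, with union $\Sigma$. By interleaving the tapes, the tuples constrained by the $j$th interval take the form $\{(P_1(s),\ldots,P_n(s)):s\in R_j\}$ with $R_j\subseteq\Sigma^*$ regular. Add unobservable events $b_j$ and $a$, and let $a$ be the only controllable event. Put $\LL=\K=1$ on $\Sigma^*$ and on each $\Sigma^*b_j$. For $s\in R_j$, let $\K(sb_ja)$ be the constant $c$ of the constraint. Let $\LL(sb_ja)$ be $1$ for an equality and $c$ for a floor. All other grades are $0$.

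Supervisors now correspond to assignments. The error $|\LL^S-\K|$ at $sb_ja$, $s\in R_j$, is exactly the violation of the corresponding constraint, and it is $0$ elsewhere.\epf

A {\it pin} is a finite admissible network with a distinguished variable, its terminal. It is a {\it lower pin} if the terminal occurs in no cap. A pin {\it admits} $t$ if some solution gives the terminal the value $t$. It {\it forces} a property if the terminal has that property in every solution. A lower pin that admits $t$ also admits all larger values. By compactness, a forced strict inequality holds in all $\eta$-solutions once $\eta$ is small enough.

Write $f(z;t)$ for the value of $f$ with $t$ in a given position and the tuple $z$ in the others. Numbers $a<b$ are {\it distinguishable} in that position if $f(z;a)<f(z;b)$ for some $z$.

\begin{Lem}\label{Lpin}
Suppose that $n=2$ or that $f$ is sensitive. Let $a<b$ be distinguishable in position $i$. Then, with terminals of sort $i$, some lower pin admits $b$ and forces a value above $a$, and some pin admits $a$ and forces a value below $b$.
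\end{Lem}
\pf{Proof}Let $f$ be sensitive. The first pin is the floor $f(W;X)\ge d$, where $W$ is a tuple of new variables and $d$ is rational with $f(\mathbf1;a)<d<f(\mathbf1;b)$. This works for all $a<b$. For the second pin, take a cap $f(W;X)\le d$ with $f(z;a)<d<f(z;b)$. To each $W_j$ with $z_j>0$, attach a lower pin that admits $z_j$ and forces $W_j>z_j-\kappa$. For small $\kappa$ this forces $X<b$.

Let $n=2$. Define $A_i(x)$ as the supremum of the numbers $t$ such that some lower pin of sort $i$ admits $x$ and forces a value $\ge t$. Define $B_i(x)$ as the infimum of the numbers $t$ such that some pin of sort $i$ admits $x$ and forces a value $\le t$. The pin without constraints is allowed, so $0\le A_i(x)\le x\le B_i(x)\le1$. We claim that
\begin{equation}\label{iso}
f(A_1(x),B_2(y))=f(x,y)\quad\mbox{for all }x,y.
\end{equation}

Suppose that $f(A_1(x),B_2(y))<d<f(x,y)$ with $d$ rational. By continuity, some pin admits $y$ and forces $Y\le t$, where $f(A_1(x),t)<d$. Add the floor $f(X,Y)\ge d$ with a new terminal $X$. The result is a lower pin that admits $x$ and forces $X>A_1(x)$. Its solution set is compact, so this contradicts the definition of $A_1(x)$. If instead $f(A_1(x),B_2(y))>d>f(x,y)$, some lower pin admits $x$ and forces $X\ge t$, where $f(t,B_2(y))>d$. Adding the cap $f(X,Y)\le d$ with a new terminal $Y$ contradicts the definition of $B_2(y)$. This proves (\ref{iso}).

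The iterates $x_m=A_1^m(x)$ and $y_m=B_2^m(y)$ are monotone, so they converge. By (\ref{iso}), $f(x,y)=f(x_m,y_m)$ and $f(A_1(x),y)=f(x_{m+1},y_m)$. The right-hand sides have the same limit. Hence $f(A_1(x),y)=f(x,y)$ for all $x,y$, and similarly $f(x,B_2(y))=f(x,y)$. Exchanging the positions gives the same conclusions for $A_2$ and $B_1$. So if $a<b$ are distinguishable in position $i$, then $A_i(b)>a$ and $B_i(a)<b$, which gives the two pins.\epf

\begin{Rem}\label{Rconst}
If $f$ is sensitive, a reduction may use a fixed finite set of constants $z\in(0,1)$ as arguments of its constraints, provided that each $z$ is distinguishable, in its position, from all larger numbers. To eliminate an occurrence of $z$, replace it by a new variable with a pin admitting $z$. In a cap, use a lower pin forcing a value above $z-\kappa$. In a floor, use a pin forcing a value below $z+\kappa$. This preserves admissibility, regularity, and solvability. Given $\theta>0$, uniform continuity lets us choose $\kappa$ and then $\eta>0$ so that every $\eta$-solution of the new network restricts to a $\theta$-solution of the old one.
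\end{Rem}

The next proof places a fixed gadget along the configuration graph of a machine, as is done for finite targets in \cite{M25,CM26}.

\begin{Lem}\label{Lbi}
If $n=2$ or $f$ is strict, and $f$ has a bistable cycle, then $f$ is inapproximable.
\end{Lem}
\pf{Proof}Choose rational numbers $c_r$ and $d_r$ strictly between the two sides of (\ref{up}) and of (\ref{down}), respectively. Given $M$, take a variable $X_0^C$ of sort $1$ for each configuration $C$. For each nonhalting $C$ with successor $C'$, put $X_m^C=X_0^{C'}$ and impose, with new intermediate variables,
$$F_r(X_r^C,Y_r^C)\le c_r,\quad G_r(X_{r+1}^C,Y_r^C)\ge d_r\quad(0\le r<m).$$
By (\ref{up}) and (\ref{down}), both $x_0^-<x_0$ and $x_0<x_0^+$ are distinguishable pairs. At the initial configuration, attach to $X_0^C$ a lower pin that admits $x_0^+$ and forces a value above $x_0$. At each halting configuration, attach a pin that admits $x_0^-$ and forces a value below $x_0$.

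Since $M$ is deterministic, the network is admissible. It is regular because its variables are configurations with finitely many tags, and a finite automaton reading two configurations in parallel recognizes the successor relation.

Suppose that $M$ does not halt. Use the values $(x_r^-,y_r^+)$ at the configurations from which a halting one is reached, and $(x_r^+,y_r^-)$ at all others. A configuration and its successor receive the same choice, so this extends to a solution.

For small $\theta>0$, independent of $M$, every $\theta$-solution respects the strict inequalities forced by the pins and satisfies
$$X_r^C\ge x_r\ \Rightarrow\ Y_r^C<y_r\ \Rightarrow\ X_{r+1}^C>x_{r+1}.$$
Thus $X_0^C>x_0$ along the whole computation of $M$. If $M$ halts, there is therefore no $\theta$-solution. Apply Remark \ref{Rconst} if $n\ge3$, and then Lemma \ref{Lreal}.\epf

\pf{Proof of Proposition \ref{Pmem}}A separating algorithm would decide halting. For the second statement, choose a finite grid such that rounding the arguments changes $f$ by at most $\eta/4$. Choose a table $\tilde f$ on the grid, with rational values in $[0,1]$, within $\eta/4$ of $f$.

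Given $M$, form its instance and enumerate all finite-state supervisors with outputs in the grid. For each, the closed loop under $\tilde f$ is given by a finite Moore machine, so its distance from $\K$ is computable. Stop when this distance is at most $3\eta/4$.

If the search stops, then $\K$ is $\eta$-achievable, so $M$ does not halt. If the second statement were false, the search would stop for every nonhalting $M$. The nonhalting machines would then be recursively enumerable, which is false.\epf

\pf{Proof of Theorem \ref{Ttwo}}By Lemma \ref{Lbi}, it remains to treat a rule without a bistable cycle. We may assume that $\eta$ is rational. Controllability can be tested in polynomial time, and we reject if it fails. By Lemma \ref{Lnet}, we then work with the network of the instance.

Represent the value $y$ of a variable of sort $2$ by $1-y$. Replace each constraint $f(X,Y)\in I$ by two arcs $e:X\to Y$ and $e':Y\to X$, with
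\begin{align*}
\rho_e(s,t)&=f(s,1-t)-\max I,\\
\rho_{e'}(s,t)&=\min I-f(t,1-s).
\end{align*}
These functions are nondecreasing in $s$ and nonincreasing in $t$. An assignment $x$ is an $\eta$-solution exactly when $\rho_e(x(u),x(v))\le\eta$ for every arc $e:u\to v$.

Let $\theta=\eta/6$. Choose $D=\{0,1/N,\ldots,1\}$ so that $f$ changes by at most $\theta$ when each argument changes by at most $1/N$. Choose a nondecreasing rational table $\tilde f$ on $D^2$ within $\theta$ of $f$, and define $\tilde\rho_e$ from it. For $b\in\{2,5\}$, let $\mu_e^b(s)$ be the least $t\in D$ with $\tilde\rho_e(s,t)\le b\theta$. Put $\mu_e^b(s)=\infty$ if there is no such $t$ or if $s=\infty$. On assignments with values in $D\cup\{\infty\}$, define
$$\Phi_b(x)(v)=\max\bigl(\{x(v)\}\cup\{\mu_e^b(x(u)):e:u\to v\}\bigr).$$
Both operators are monotone, and $x\le\Phi_5(x)\le\Phi_2(x)$. Let $k=2|D|^3$ and $\ell_j=\Phi_2^j(0)$. The test accepts if $\ell_{2k}$ never takes the value $\infty$.

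If the network has a solution, rounding it to $D$ gives a fixed point of $\Phi_2$. This fixed point bounds every $\ell_j$, so the test accepts.

Suppose now that the test accepts. Let $x_j=\Phi_5^j(\ell_k)$, so that
$$\ell_j\le x_j\le\ell_{k+j}\le1\qquad(0\le j\le k).$$
We claim that $x_k=x_{k-1}$. Otherwise, choose $u_k$ with $x_k(u_k)>x_{k-1}(u_k)$. If $x_j(u_j)>x_{j-1}(u_j)$, some arc $e_j:u_{j-1}\to u_j$ satisfies $x_j(u_j)=\mu_{e_j}^5(x_{j-1}(u_{j-1}))$. For $j\ge2$ we must then have $x_{j-1}(u_{j-1})>x_{j-2}(u_{j-1})$, since otherwise the increase at $u_j$ would have occurred earlier. This yields a walk $u_0,\ldots,u_k$. Put
$$(l_j,t_j,h_j)=(\ell_j(u_j),x_j(u_j),\ell_{k+j}(u_j)).$$
For $j\ge1$ we have $t_j>0$ and $\tilde\rho_{e_j}(t_{j-1},t_j-1/N)>5\theta$. On the other hand, the definition of $\Phi_2$ gives $\tilde\rho_{e_j}\le2\theta$ at $(l_{j-1},l_j)$ and at $(h_{j-1},h_j)$. Therefore
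$$\rho_{e_j}(t_{j-1},t_j)>3\theta\ge\max\{\rho_{e_j}(l_{j-1},l_j),\rho_{e_j}(h_{j-1},h_j)\}.$$
Among the $k+1$ indices, two have the same sort and the same triple. The sorts alternate along the walk. Between these two indices, read a triple of sort $1$ as $(x^-,x,x^+)=(l,t,h)$ and a triple of sort $2$ as $(y^-,y,y^+)=(1-h,1-t,1-l)$. The endpoints of $I$ cancel from the last display, leaving (\ref{up}) and (\ref{down}). This is a bistable cycle, a contradiction.

Thus $x_k$ is a finite-valued fixed point of $\Phi_5$. It satisfies $\rho_e\le6\theta$ on every arc, so it is an $\eta$-solution.

It remains to carry out these steps with automata. Let the input machine have $q$ states, and treat each $a\in E_c$ separately. For $s,t\in D\cup\{\infty\}$, let $R_{s,t}$ be the set of strings $w$ for which the arc from sort $1$ to sort $2$ arising from $I(w,a)$ has $\mu^b_e(s)\ge t$. The input machine recognizes $R_{s,t}$ with a suitable choice of final states. In sort $2$,
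$$\{\Phi_b(x)\ge t\}=\{x\ge t\}\cup\bigcup_sP_2\bigl(R_{s,t}\cap P_1^{-1}\{x\ge s\}\bigr),$$
and symmetrically in sort $1$. Each application of $\Phi_b$ thus multiplies the size of nondeterministic automata for these sets by $O(q|D|)$. The number of applications depends only on $f$ and $\eta$. So the test is an emptiness check on automata of polynomial size, and determinizing the automata for the sets $\{x_k\ge t\}$ gives finite-state supervisors.\epf

\pf{Proof of Remark \ref{Rexact}}Let $f(x,y)=(x+y)/2$. For each nonhalting configuration $C$ with successor $C'$, impose $f(X^C,Y^C)\le\frac12$ and $f(X^{C'},Y^C)\ge\frac12$. For each halting $C$, impose $f(X^C,Y^C)\le0$. For the initial $C$, impose $f(X^C,W)\ge1$ with a new variable $W$. These constraints say that $X^C$ starts at $1$, never decreases along a step, and is $0$ at halting configurations. They are solvable exactly when $M$ does not halt. Apply Lemma \ref{Lreal} with $\eta=0$.\epf

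\pf{Proof of Theorem \ref{Trig}}{\it Step 1. Two elements of $\GG$ that agree at two points agree on their common domain.}

Let $g$ fix two points. By G2), its fixed set is a nondegenerate interval. Suppose that this interval has an endpoint $b$ inside the domain. By symmetry, let it be the right endpoint. After inverting $g$ if necessary, $g(x)>x$ for $x>b$. Choose $z>b$ close to $b$. Applying G1) to the identity $g^{-1}g$, take $u\in\GG$ close to the identity with $u(b)<b$, and let $k=ugu^{-1}$. Then
$$k(u(b))=g^2(u(b)),\quad k(b)>g^2(b),\quad k(z)<g^2(z).$$
The last inequality holds because $k(z)$ is close to $g(z)$. So $g^{-2}k$ fixes a point on each side of $b$ but does not fix $b$, contrary to G2). Hence $g$ is the identity on its domain.

Now let $g_1,g_2$ agree at two points. Their coincidence set is then the domain of $g_2^{-1}g_1$, which is open. It is also closed in the common domain, which is an interval. This proves Step 1.

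{\it Step 2. There are an open interval $I$ and an increasing coordinate $\varphi$ on it in which every element with domain and range in $I$ is affine.}

Fix $o\in(0,1)$. Apply G1) to the identity near $o$ and reparametrize. This gives $u_p\in\GG$, for $p$ near $o$, defined on a fixed neighborhood of $o$, with $u_o=\mathrm{id}$ and $u_p(o)=p$. The value $u_p(x)$ is continuous and strictly increasing in both variables. There are two cases.

Case 1: every element fixing $o$ is an identity map. By Step 1, two elements that agree at $o$ then agree on their common domain. In particular, $u_pu_q=u_{u_p(q)}$ there. So for $b>o$ close to $o$, the operation $p\oplus q=\min\{b,u_p(q)\}$ on $[o,b]$ satisfies the hypotheses of Ling's theorem. Let $\varphi$ be the resulting coordinate on $I=(o,b)$. Each $u_p$ with $o\le p<b$ is a translation wherever its argument and value lie in $I$.

Let $g$ have domain and range in $I$. After inversion, we may assume $g(x)\ge x$ for some $x$. By the intermediate value theorem, $u_p(x)=g(x)$ for some $p\in[o,g(x)]$. Then $gu_x$ and $u_pu_x$ agree at $o$, so $g=u_p$ near $x$. By Step 1, $g$ is a translation.

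Case 2: some $h\in\GG$ fixes $o$ and is not an identity map. By Step 1, $o$ is its only fixed point. Moreover, $h(x)-x$ changes sign at $o$. Otherwise G1) would give a perturbation with a fixed point on each side of $o$ that does not fix $o$. After inversion, $h$ moves points toward $o$. Using a fundamental interval on each side, choose a coordinate on a neighborhood of $o$ in which this neighborhood is $(-1,1)$, $o=0$, and $h(x)=x/2$.

The germs at $0$ of elements fixing $0$ form a group. By Step 1, comparison to the right of $0$ orders this group totally, and the order is bi-invariant. It is Archimedean. Indeed, if $k<\mathrm{id}$ and $k,g$ are defined on $[0,x]$, then $k^m(x)\to0$, so $k^m(x)<g(x)$ for large $m$, and then $k^m<g$ by Step 1. By H\"older's theorem the group is abelian. Consequently the germ of $ghg^{-1}$ at $g(0)$ depends only on the point $g(0)$.

Put $k_p=u_phu_p^{-1}$. For $|p|<p_0$ these maps are defined on a fixed interval $V=(-v,v)$, where $0<p_0<v$ are small, and $k_p\to h$ uniformly on $V$ as $p\to0$. By the last paragraph and Step 1, whenever $g\in\GG$ and $|p|,|g(p)|<p_0$,
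\begin{equation}\label{conj}
gk_p=k_{g(p)}g\quad\mbox{on the common domain.}
\end{equation}
Taking $g=h$ shows that the maps
$$x\mapsto2^mk_{p/2^m}(x/2^m),\qquad x\in2^mV,\quad m\ge0,$$
extend one another. Their union $\Gamma_p:\R\to\R$ is continuous and strictly increasing. It is onto, because $k_q(\pm v/2)\to\pm v/4$ as $q\to0$. Also $\Gamma_0(x)=x/2$ and $\Gamma_0\Gamma_p\Gamma_0^{-1}=\Gamma_{p/2}$.

Let $G$ be the group generated by the $\Gamma_p$. For $\Gamma\in G$ and a bounded open interval $B$, the map $x\mapsto2^{-m}\Gamma(2^mx)$ on $2^{-m}B$ belongs to $\GG$ for all large $m$. This holds for the generators and is preserved by products and inverses. By Step 1, an element of $G$ with two fixed points is the identity. In particular $\Gamma_p$ fixes only $p$, so $G$ is nonabelian.

Let $\varphi$ be given by Solodov's theorem. The map $\Gamma_p$ preserves the compact interval $\varphi^{-1}(\varphi(p))$ and so fixes its endpoints. This interval is therefore a point. Hence $\varphi$ is a coordinate on $I=(-p_0,p_0)$, in which $\Gamma_p$ is a homothety with center $p$ and some ratio $a_p$. Conjugacy gives $a_p=a_{p/2}$, and $a_p\to a_0$ as $p\to0$. So all the ratios equal $a=a_0\in(0,1)$. If $g$ has domain and range in $I$, then in the coordinate $\varphi$ equation (\ref{conj}) reads
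$$g((1-a)p+ax)=(1-a)g(p)+ag(x)$$
for all $p,x$ in the domain of $g$. A continuous function with this property is affine. This proves Step 2.

{\it Step 3.} By G1), the orbits of $\GG$ are open, so $(0,1)$ is a single orbit. The charts $\varphi g$, where $g\in\GG$ has range in $I$, therefore cover $(0,1)$. By Step 2 their transition maps are affine and increasing. Continuing one chart along the interval gives a global increasing coordinate. In it, every element of $\GG$ is locally affine, and hence affine.\epf

\pf{Proof of Proposition \ref{Plink}}Let $\GG$ consist of the restrictions of finite compositions of maps $\mu^{-1}\lambda$, where $\lambda,\mu$ are links to a common position. Varying the level of the first link gives G1).

Suppose that G2) fails. After inversion, some
$$g=\mu_{m-1}^{-1}\lambda_{m-1}\cdots\mu_0^{-1}\lambda_0$$
fixes $x_0^-<x_0^+$ and has $g(x_0)>x_0$ for a point $x_0$ between them. Let $\lambda_r$ and $\mu_r$ be given by $F_r=c_r$ and $G_r=d_r$. Put $y_r^\mp=\lambda_r(x_r^\pm)$ and $x_{r+1}^\pm=\mu_r^{-1}(y_r^\mp)$. Starting from $x_0$, define $y_r$ and $x_{r+1}$ by
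$$F_r(x_r,y_r)=c_r+\kappa,\qquad G_r(x_{r+1},y_r)=d_r-\kappa.$$
For small $\kappa>0$ these points exist, satisfy $x_r^-<x_r<x_r^+$ and $y_r^-<y_r<y_r^+$, and have $x_m>x_0$. Replacing $x_m$ by $x_0$ only lowers $G_{m-1}$. We obtain a bistable cycle, a contradiction.

Theorem \ref{Trig} now gives $\varphi_1$. For $j\ge2$, the charts $-\varphi_1\lambda^{-1}$, where $\lambda$ is a link to position $j$, cover $(0,1)$ and have increasing affine transition maps. As in Step 3 above, they determine $\varphi_j$.\epf

\pf{Proof of Proposition \ref{Pflat}}1) We use the ordinal sum theorem \cite{MS57,L65}. A continuous t-norm $T$ has a family of disjoint open intervals, its components, such that $T(x,y)=\min(x,y)$ unless $x$ and $y$ lie in the same component. For each component $(a,b)$ there is a continuous strictly decreasing $\phi:[a,b]\to[0,\infty]$ with $\phi(b)=0$ and
\begin{equation}\label{gen}
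T(x,y)=\phi^{-1}\bigl(\min\{\phi(a),\phi(x)+\phi(y)\}\bigr)
\end{equation}
on $[a,b]^2$. If we put $\phi=0$ on $[b,1]$, then (\ref{gen}) holds whenever $x,y>a$ and at least one of them is below $b$.

Consider a bistable cycle. By (\ref{down}), $T(x_{r+1},y_r)<\min(x_{r+1}^-,y_r^-)$. So $x_{r+1}$ and $y_r$ lie in one component $J_r$. Since $T(x_{r+1},y_r)\ge\inf J_r$, so do $x_{r+1}^-$ and $y_r^-$. If $J_{r-1}$ lay below $J_r$, we would have
$$T(x_r,y_r)=x_r=T(x_r,y_r^-)\le T(x_r^+,y_r^-),$$
contrary to (\ref{up}). Symmetrically, $J_{r-1}$ does not lie above $J_r$. So all the $J_r$ coincide, and (\ref{gen}) applies to every pair in (\ref{up}) and (\ref{down}).

Put $\xi_r=\phi(x_r^-)+\phi(x_r^+)-2\phi(x_r)$, and define $\zeta_r$ in the same way from the $y$'s. Then (\ref{up}) gives $\xi_r+\zeta_r>0$, and (\ref{down}) gives $\xi_{r+1}+\zeta_r<0$. Summing over $r$ gives a contradiction.

2) A strict rule without a bistable cycle is flat by Proposition \ref{Plink}. Conversely, suppose that a flat rule has a bistable cycle. Since its inequalities are strict, we may move all its entries into $(0,1)$. In the coordinates $\varphi_1,\varphi_2$, the function $f$ is continuous and has convex level sets, so it is monotone along every segment. In these coordinates, write
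$$x_r=(1-a_r)x_r^-+a_rx_r^+,\quad y_r=(1-b_r)y_r^++b_ry_r^-.$$
If $b_r\ge a_r$, then $(x_r,y_r)$ lies on or below the segment from $(x_r^-,y_r^+)$ to $(x_r^+,y_r^-)$, which contradicts (\ref{up}). So $b_r<a_r$. Likewise (\ref{down}) gives $a_{r+1}<b_r$. This is impossible around a cycle.\epf

\pf{Proof of Theorem \ref{Tgap}}{\it Encoding.} Assume that $M$ has a one-way infinite tape and that its initial state is not halting. A {\it block} is a marker $\#$ followed by a configuration written on finitely many cells. For a nonhalting block $C$, let $C'$ be the successor block of the same length, if the head stays within those cells. For a halting block $C$, let $C'$ be the initial block of the same length. Let $W$ be the set of two-track strings $w=(u,v)$ with
$$u=C_0C_1\cdots C_t,\qquad v=C_0'C_1'\cdots C_t',$$
where $C_0$ is initial and $C_t$ is halting. The blocks are otherwise unrelated, so $W$ is regular.

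Index the positions of $w$ by $\mathbb{Z}_N$, where $N=|w|$, and let $p=|C_0|$. Call $w$ {\it valid} if $u_{k+p}=v_k$ for all $k\in\mathbb{Z}_N$. This says that $v=C_1\cdots C_tC_0$. Because of the markers, a valid $w$ exists if and only if $M$ halts.

Identify the letters with distinct vectors of $\mathbb{F}_2^d$. Then $w$ belongs to the vector space $V_N=(\mathbb{F}_2^d\times\mathbb{F}_2^d)^{\mathbb{Z}_N}$. Let $Z$ be the cyclic shift, $(Zx)_k=x_{k+1}$. For $x\in V_N$, let $\chi_w(x)$ be the sum of the first track of $x$ at position $p$ and its second track at position $0$. The map $\chi_w$ is linear, and $w$ is valid exactly when $\chi_w(Z^kw)=0$ for all $k$.

Let $\Omega'$ be the set of triples $(w,a,b)$ with $w\in W$ and $a,b\in V_{|w|}$, written on parallel tracks. Let $\Omega_0'$ be the subset on which $\chi_w(a)=0$. Both sets are regular. Define four involutions that keep $w$ fixed:
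\begin{align*}
\sigma_0(a,b)&=(b,a),&\sigma_1(a,b)&=(a+w,b),\\
\sigma_2(a,b)&=(a+b,b),&\sigma_3(a,b)&=(a+Zb,b).
\end{align*}
They are automatic. If $w$ is valid and $H$ is the span of its cyclic shifts, then $\{w\}\times H\times H$ is a finite invariant subset of $\Omega_0'$.

{\it Expansion.} Fix an invalid $w$ and a nonempty set $U\subseteq\ker\chi_w\times V_N$. Let $g=\mathbf1_U/\sqrt{|U|}$ and $\kappa=\max_j\|g\circ\sigma_j-g\|_2$. Then
$$\kappa^2=2\max_j|\sigma_jU\setminus U|/|U|\le2.$$
The characters of $V_N^2$ are indexed by pairs $(\xi,\zeta)$ of linear functionals on $V_N$. With the unitary Fourier transform, $\mu=|\hat g|^2$ is a probability measure on these pairs. For $x\in V_N$, Parseval's identity gives
\begin{equation}\label{pars}
\|g(\cdot+(x,0))-g\|_2^2=4\mu\{\xi(x)=1\}.
\end{equation}

Let $\nu(\xi)$ be the least $k\ge0$ with $\xi(Z^kw)=1$, or $\infty$ if there is none. Taking $x=w$ in (\ref{pars}) gives $\mu\{\nu(\xi)=0\}\le\kappa^2/4\le\kappa$. Since $w$ is invalid, some $x=Z^kw$ has $\chi_w(x)\ne0$. Then $U+(x,0)$ is disjoint from $U$, and (\ref{pars}) gives $\mu\{\nu(\xi)<\infty\}\ge1/2$.

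The linear maps $\sigma_0,\sigma_2,\sigma_3$ act on characters by sending $(\xi,\zeta)$ to $(\zeta,\xi)$, $(\xi,\zeta+\xi)$, and $(\xi,\zeta+\xi Z)$, respectively. Each of these bijections changes the measure of any set by at most $\kappa$. This follows from the inequality $\frac12\||g_1|^2-|g_2|^2\|_1\le\|g_1-g_2\|_2$ for unit vectors. Put
\begin{gather*}
A=\{\nu(\xi)<\nu(\zeta)\},\quad B=\{\nu(\xi)=\nu(\zeta)<\infty\},\\
C=\{\nu(\xi)>\nu(\zeta)\}.
\end{gather*}
The first bijection exchanges $A$ and $C$. The second sends $A$ into $B$. The third sends $(A\cup B)\setminus\{\nu(\xi)=0\}$ into $C$, because on that set $\nu(\zeta+\xi Z)=\nu(\xi)-1$. Therefore
$$\mu(A)+\mu(B)\le\mu(C)+2\kappa\le\mu(A)+3\kappa.$$
It follows that $\mu(B)\le3\kappa$, $\mu(A)\le4\kappa$, and $\mu(C)\le5\kappa$. Thus $1/2\le12\kappa$, which gives $\max_j|\sigma_jU\setminus U|\ge|U|/1152$.

If $M$ does not halt, every $w$ is invalid. Summing over $w$, every finite $U'\subseteq\Omega_0'$ then satisfies
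\begin{equation}\label{four}
|U'|\le1152\textstyle\sum_j|\sigma_jU'\setminus U'|.
\end{equation}

{\it Two permutations.} Let $\Omega=\Omega'\times\mathbb{Z}_4$ and $\Omega_0=\Omega_0'\times\mathbb{Z}_4$, with the index stored in the first letter. Put $\alpha(\omega,j)=(\omega,j+1)$ and $\beta(\omega,j)=(\sigma_j\omega,j)$. Statement 1) follows from the invariant set found above.

For 2), let $U\subseteq\Omega_0$ be finite. Let $U'$ be the set of $\omega$ whose four copies all lie in $U$, and let $q$ be the number of $\omega$ with one, two, or three copies in $U$. Then $q\le|\alpha U\setminus U|$ and $|U|\le4|U'|+3q$. If $\omega\in U'$ and $\sigma_j\omega\notin U'$, then $(\sigma_j\omega,j)$ either lies in $\beta U\setminus U$ or is one of at most $3q$ elements of $U$. So (\ref{four}) gives
\begin{align*}
|U|&\le4608\bigl(|\beta U\setminus U|+3q\bigr)+3q\\
&\le2^{14}\bigl(|\alpha U\setminus U|+|\beta U\setminus U|\bigr),
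\end{align*}
as required.\epf

\pf{Proof of Proposition \ref{Padd}}For $x=(x_1,x_2,x_3)$, write $F(x)=f(x,p_4,\ldots,p_n)$ and $\Psi(x)=\sum_i\psi_i(x_i)$. Choose a box $B=\prod_{i\le3}[p_i-\rho,p_i+\rho]$ on which $F-c$ and $\Psi$ have the same sign. Choose $q_i\in(p_i-\rho,p_i)$ so close to $p_i$ that $F>c$ at the three points obtained from $q$ by raising one coordinate $q_i$ to $p_i+\rho$. Choose $\kappa>0$ with $[-2\kappa,2\kappa]\subseteq\psi_i((q_i,p_i+\rho))$ for all $i$. By compactness, there is a rational $c'$ with
$$c<c'\le\min\{F(x):x\in B,\ \Psi(x)\ge\kappa\gamma\}.$$
None of these choices depends on a machine.

Given $M$, apply Theorem \ref{Tgap}. Take variables $X_i^\omega$ of sort $i$, for $\omega\in\Omega$ and $i\le3$. Attach to each a lower pin that admits $\psi_i^{-1}(-2\kappa)$ and forces a value above $q_i$. For each $\omega\in\Omega_0$, impose
\begin{equation}\label{three}
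F(X_1^\omega,X_2^\omega,X_3^\omega)\le c,\quad
F(X_1^\omega,X_2^{\alpha\omega},X_3^{\beta\omega})\ge c'.
\end{equation}
This network is admissible and regular.

Suppose that $M$ does not halt. We turn expansion into a bounded flow, a device familiar from \cite{BW92}. For each length, consider the finite multigraph on the strings of $\Omega$ of that length, with an undirected edge of capacity $1$ from each $\omega$ to $\alpha\omega$ and another to $\beta\omega$. Give each vertex of $\Omega_0$ a supply $\gamma$, and make all other vertices sinks. By Theorem \ref{Tgap}, at least $\gamma|U|$ edges leave each $U\subseteq\Omega_0$. By the max-flow min-cut theorem, all the supply can be routed to the sinks.

Let $z_2(\alpha\omega)$ be the signed flow along the edge from $\omega$ to $\alpha\omega$, and let $z_3(\beta\omega)$ be that along the edge from $\omega$ to $\beta\omega$. Put $z_1=-z_2-z_3$. Then $|z_i|\le2$, and for $\omega\in\Omega_0$,
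\begin{gather*}
z_1(\omega)+z_2(\omega)+z_3(\omega)=0,\\
z_1(\omega)+z_2(\alpha\omega)+z_3(\beta\omega)=\gamma,
\end{gather*}
since the second sum is the net flow out of $\omega$. The values $X_i^\omega=\psi_i^{-1}(\kappa z_i(\omega))$ satisfy (\ref{three}) and are admitted by the pins. So the network has a solution.

Suppose that $M$ halts, and let $U\subseteq\Omega_0$ be finite, nonempty, and invariant. By compactness, there is $m>0$ such that $\Psi>m$ on $\{x\in B:F(x)\ge(c+c')/2\}$. Choose $0<\theta<(c'-c)/2$, independently of $M$, so small that the pins force $X_i^\omega>q_i$ in all $\theta$-solutions, and so that
$$x\ge q\mbox{ and }F(x)\le c+\theta\ \Rightarrow\ x\in B\mbox{ and }\Psi(x)<m.$$
This is possible by the choice of $q$ and by compactness. In a $\theta$-solution, for every $\omega\in U$, the first triple in (\ref{three}) lies in $B$ and has $\Psi<m$. Since $U$ is invariant, the second triple also lies in $B$, and it has $\Psi>m$. But $\alpha$ and $\beta$ permute $U$, so the two values of $\Psi$ have equal sums over $\omega\in U$. Hence there is no $\theta$-solution. Remark \ref{Rconst} and Lemma \ref{Lreal} complete the proof.

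For the mean of three arguments, no pins are needed. Take $c=1/2$ and $c'=1/2+\gamma/12$. If $M$ does not halt, $X_i^\omega=1/2+z_i(\omega)/4$ solves (\ref{three}). If $M$ halts, summation over $U$ shows that an $\eta$-solution requires $\eta\ge\gamma/24>2\cdot10^{-6}$.\epf

\pf{Proof of Theorem \ref{Tmain}}For $n=2$, combine Theorem \ref{Ttwo} and Proposition \ref{Pflat}. Let $n\ge3$.

1) By Lemma \ref{Lbi}, we may assume that there is no bistable cycle. Take the coordinates of Proposition \ref{Plink} and a point $p\in(0,1)^n$ at which $c=f(p)$ is rational. Fix $x_j=p_j$ for $j\ge4$. Near $p$, the equation $f=c$ then expresses $\varphi_1(x_1)$ as a continuous function $Q(Y,Z)$ of $Y=\varphi_2(x_2)$ and $Z=\varphi_3(x_3)$, defined on a rectangle and strictly decreasing in each variable. Since all links are affine, $Q$ is affine in each variable separately. Hence
$$Q=a_0+a_1Y+a_2Z+a_3YZ.$$
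If $a_3=0$, the equation of the level set is linear. Otherwise it can be written as $Q-Q_0=a_3(Y-Y_0)(Z-Z_0)$. Neither factor vanishes on the rectangle, by strict monotonicity, so we may take logarithms of absolute values.

In both cases the level set near $p$ has the form $\psi_1(x_1)+\psi_2(x_2)+\psi_3(x_3)=0$, with continuous strictly monotone $\psi_i$ vanishing at $p_i$. As $Q$ decreases in both variables, the $\psi_i$ are monotone in the same direction, and we may take them increasing. Both $f-c$ and $\sum_i\psi_i$ increase strictly with $x_1$ and vanish at the same points, so they have the same sign. Thus $f$ is additive at $p$, and Proposition \ref{Padd} applies.

2) A continuous t-norm other than the minimum has a component $(a,b)$, with $\phi$ as in (\ref{gen}). Choose a rational $c\in(a,b)$, and define $p_i$ by $\phi(p_i)=\phi(c)/n$. Near $p$ we have $\phi(f(x))=\sum_i\phi(x_i)$. So $f$ is additive at $p$, with $\psi_i=\phi(p_i)-\phi$, and Proposition \ref{Padd} applies.

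For the minimum we use the supervisors of \cite{CY06}. Give each variable the largest value of $\min I$ among the constraints containing it, or $0$ if there are none. This assignment meets all lower bounds and lies below every solution. It is therefore a solution whenever one exists. Its superlevel sets are projections of languages recognized by the input machine, so it is finite-state. It fails exactly when some constraint $f=c$ has all its $n$ variables above $c$. For each $c$ and each controllable event, this is a nonemptiness test on a product of $n+1$ automata of the size of the input. Together with the test for controllability, this takes polynomial time for fixed $n$. Lemma \ref{Lnet} completes the proof.\epf

\end{document}
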